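\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hinf}{\mathcal H_\infty}

\title{Learning an Input Sign from Noisy Measurements:\\
A Short Proof of the Kjellqvist--Rantzer Gain Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\ell_2$-gain bound of Kjellqvist and Rantzer for certainty-equivalence control of a scalar linear system with known pole, unknown input sign and noisy measurements. The controller, the hypotheses and the bound are unchanged. Their curvature and strong negativity conditions together amount to one inequality, and this is exactly what a triangle inequality on two observer residuals requires. As a by-product, the hypotheses hold for every gain level $\gamma\ge 2a^2+2$, where $a$ is the pole.
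\end{abstract}

\section{Introduction}

An engineer who does not know which way an actuator is wired can either go and check, or build a controller that finds out. The second option is acceptable only if the cost of finding out is bounded, even when disturbances and sensor noise point to the wrong answer. An $\ell_2$-gain bound for the whole adaptive loop is a guarantee of this kind. Worst-case adaptive control was posed as a dynamic game by \citet{DB94}. For exact state measurements, \citet{Vin04} bounded the gain for scalar systems with an unknown sign, and \citet{Ran21} did so for finite sets of linear systems. \citet{KR22} allowed measurement noise. They run one $\Hinf$-observer \citep{BB95} for each model and show that the observer states and accumulated costs form an information state. They then prove an explicit gain bound for a controller that switches between the two input signs. Later work treats magnitude measurements \citep{Kje24} and multivariable output feedback \citep{KR24} through Bellman inequalities, but we know of no second proof of the explicit bound.

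The original proof maximizes one quadratic function of the measurement and establishes concavity of two others. It then computes the roots of these two and compares the resulting intervals. The proof given here:
\begin{enumerate}
\item replaces all of these steps by one triangle inequality;
\item works with a single condition, equivalent to the two original ones;
\item uses no result from $\Hinf$ theory, since the Cauchy--Schwarz inequality gives what is needed about the observers.
\end{enumerate}

\subsection{Contributions and Outline}

Section~\ref{sec:problem} states the problem. In Section~\ref{sec:info}, Lemma~\ref{lem:past} bounds the true cost by the observer's cost. Section~\ref{sec:ce} proves the main result, Theorem~\ref{thm:main}, which is Theorem~10 of \citet{KR22} in the numbering of the arXiv version. The complete argument consists of Lemma~\ref{lem:past}, Proposition~\ref{prop:res}, Lemma~\ref{lem:inv} and a few lines that rewrite the hypotheses.

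The remaining statements are not needed for that argument. Theorems~\ref{thm:info} and~\ref{thm:obs} recover the two structural results of the same paper (Theorems~5 and~6 there), subject to the sign condition explained in Remark~\ref{rem:X}. Corollary~\ref{cor:explicit} proves two estimates that were found there numerically, and improves one of them.

Several ingredients are borrowed. The controller, the inductive invariant and the idea of adding the two observer states are from \citet[Proposition~8 and Lemma~9]{KR22}. The residual form of the cost recursion appears, for matrices, in \citet[Lemma~1]{KR24}, who refer to \citet{BB95}. What is new is the proof that the invariant is preserved, together with the reduction to one condition and Corollary~\ref{cor:explicit}.

\section{Notation}

Signals are real sequences indexed by $t=0,1,2,\dots$. In formulas about a single time step, $z$ stands for $z(t)$ and $z^+$ for $z(t+1)$. A subscript names the model to which a quantity belongs, and is dropped when only one model is under discussion.

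\section{The Finite-Gain Problem}
\label{sec:problem}

Fix $\gamma>0$ and a finite set $\mathcal M\subset\R^3$. The plant and the causal policy $\mu$ are
\begin{equation}
\label{eq:sys}
x^+=ax+bu+w,\qquad y=cx+v,\qquad u(t)=\mu_t\bigl(y(0),\dots,y(t)\bigr),
\end{equation}
where the model $M=(a,b,c)\in\mathcal M$ is constant and unknown to the controller. Each model comes with a solution $P=P_M>0$ of the Riccati equation
\begin{equation}
\label{eq:ric}
\frac1P=\frac{a^2}{X}+\frac1{\gamma^2},\qquad X:=P+\gamma^2c^2-1\ne0 .
\end{equation}
The closed loop has \emph{gain at most $\gamma$} if
\begin{equation}
\label{eq:gain}
J(T):=\sum_{t=0}^{T}\bigl(x(t)^2-\gamma^2v(t)^2\bigr)-\gamma^2\sum_{t=0}^{T-1}w(t)^2-Px(0)^2\le0
\end{equation}
for every $T\ge0$, every model, and all $x(0)$, $w$ and $v$. \citet{KR22} impose \eqref{eq:gain} for $T\ge1$ only. This is the same requirement, because $J(0)\le J(1)$ when $w(0)=v(1)=0$.

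\begin{remark}
\label{rem:X}
If $P<1$ for some model, then no policy has gain at most $\gamma$: take $x(0)\ne0$ and $v(0)=0$ to get $J(0)>0$. If $P\ge1$, then $X>0$. We therefore assume from now on that $X>0$ for every model. This holds automatically in Section~\ref{sec:ce}. It must also be understood in the original versions of Theorems~\ref{thm:info} and~\ref{thm:obs}, since for $X<0$ the cost $l$ defined below is never positive, although \eqref{eq:gain} fails.
\end{remark}

\section{The information state}
\label{sec:info}

For each model, define an observer state $\hat x$ and a cost $l$ by $\hat x(0)=l(0)=0$ and
\begin{equation}
\label{eq:obs}
m:=\frac{P\hat x+\gamma^2cy}{X},\qquad
\hat x^+=am+bu,\qquad
l^+=l-P\hat x^2-\gamma^2y^2+Xm^2 .
\end{equation}
These are the recursions (9) and (10) of \citet{KR22}, with a name given to the intermediate estimate $m$. Note that $l(t+1)$ is available before $u(t)$ is chosen.

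\begin{lemma}[Cost bound]
\label{lem:past}
Along every trajectory of \eqref{eq:sys} with model $M$, we have $J(T)\le l_M(T+1)$ for all $T\ge0$.
\end{lemma}

\begin{proof}
Substituting $v=y-cx$ and completing the square in $x$ gives
\begin{equation}
\label{eq:square}
x^2-\gamma^2v^2-P(x-\hat x)^2=l^+-l-X(x-m)^2 .
\end{equation}
Since $x^+-\hat x^+=a(x-m)+w$, the Cauchy--Schwarz inequality and \eqref{eq:ric} give
\begin{equation}
\label{eq:cs}
P(x^+-\hat x^+)^2\le X(x-m)^2+\gamma^2w^2 .
\end{equation}
Add \eqref{eq:square} for $0\le t\le T$ and \eqref{eq:cs} for $0\le t<T$. The sum telescopes to
\begin{equation}
\label{eq:tel}
J(T)\le l(T+1)-X\bigl(x(T)-m(T)\bigr)^2,
\end{equation}
and $X>0$.
\end{proof}

The rest of this section is not used in Section~\ref{sec:ce}. It shows that the equality case of Lemma~\ref{lem:past} yields the two structural results.

\begin{theorem}[Information-state condition]
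\label{thm:info}
A causal policy has gain at most $\gamma$ if and only if $l_M(T+1)\le0$ for every $M\in\mathcal M$, every $T\ge0$ and every sequence $y(0),\dots,y(T)$.
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:past}. For necessity, fix $M$ and $y(0),\dots,y(T)$. The policy then determines $u$, $\hat x$, $m$ and $l$. Put $x(T)=m(T)$ and, for $t=T-1,\dots,0$,
\[
x=m+\frac{aP}{X}(x^+-\hat x^+),\qquad w=\frac{P}{\gamma^2}(x^+-\hat x^+).
\]
Finally put $v=y-cx$. By \eqref{eq:ric}, $a(x-m)+w=x^+-\hat x^+$, so this is a trajectory of \eqref{eq:sys} with the prescribed output. Again by \eqref{eq:ric}, equality holds in \eqref{eq:cs}, hence in \eqref{eq:tel}. Thus $l(T+1)=J(T)\le0$.
\end{proof}

\begin{theorem}[Observer-based feedback]
\label{thm:obs}
Let $\sigma(t):=\bigl(y(t),(\hat x_M(t),l_M(t+1))_{M\in\mathcal M}\bigr)$. A causal policy with gain at most $\gamma$ exists if and only if there is a map $\eta$ such that $u(t)=\eta(\sigma(t))$ keeps every $l_M$ nonpositive for all measurements. Every such $\eta$ defines a causal policy with gain at most $\gamma$.
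\end{theorem}

\begin{proof}
The feedback $u=\eta(\sigma)$ is causal, so Theorem~\ref{thm:info} gives the last claim and the ``if'' part. For the converse we use the selection argument of \citet{KR22}. By \eqref{eq:obs}, $\sigma(0)$ depends only on $y(0)$, and $\sigma^+=F(\sigma,u,y^+)$ for a fixed map $F$. Let $\mu$ have gain at most $\gamma$, and let $S$ be the set of all values of $\sigma$ reachable under $\mu$. By Theorem~\ref{thm:info}, all costs are nonpositive on $S$. For each $\sigma\in S$, choose a measurement history that leads to it, and let $\eta(\sigma)$ be the input that $\mu$ assigns to this history. Put $\eta=0$ outside $S$. Extending the history by one sample shows that $F(\sigma,\eta(\sigma),y^+)\in S$ for every $y^+$. Since $S$ contains every $\sigma(0)$, the feedback $\eta$ keeps $\sigma$ in $S$.
\end{proof}

\section{Certainty equivalence control}
\label{sec:ce}

Now let $a\in\R$ be known, $c=1$ and $b=\pm1$, and index the two models by $i=b$. They share the constants $X=P+\gamma^2-1$ and
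\begin{equation}
\label{eq:P}
P=\tfrac12(1-\gamma^2a^2)+\sqrt{\gamma^2(\gamma^2-1)+\tfrac14(\gamma^2a^2-1)^2}.
\end{equation}
This $P$ is the larger root of the quadratic equation
\begin{equation}
\label{eq:ric2}
(\gamma^2-P)X=a^2\gamma^2P,
\end{equation}
which is \eqref{eq:ric} with denominators cleared. We assume $P>1$. Then $X>\gamma^2$, and $P\le\gamma^2$ by \eqref{eq:ric2}. The \emph{certainty-equivalence dead-beat controller} is
\begin{equation}
\label{eq:ce}
u=\begin{cases}
-am_1 & \text{if } l_1^+\ge l_{-1}^+,\\
\phantom{-}am_{-1} & \text{if } l_1^+<l_{-1}^+.
\end{cases}
\end{equation}
Since $\hat x_i^+=am_i+iu$, it selects a model with the larger cost $l_i^+$ and makes $\hat x_i^+=0$ for that model.

We describe each observer by its \emph{residual} $e_i$, where
\[
e_i:=y-k\hat x_i,\qquad k:=\frac{P}{P-1},\qquad \theta:=\frac{P-1}{X}\in(0,1).
\]

\begin{proposition}[Residual form]
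\label{prop:res}
For $i=\pm1$ and any input $u$,
\begin{equation}
\label{eq:res}
\hat x_i^+=a(y-\theta e_i)+iu,\qquad
l_i^+=l_i+k\hat x_i^2-\gamma^2\theta e_i^2 .
\end{equation}
\end{proposition}

\begin{proof}
From $P\hat x_i=(P-1)(y-e_i)$ we get $m_i=y-\theta e_i$, which gives the first identity. We also get $(P+k)\hat x_i^2=(P-1)(y-e_i)^2$. Hence
\[
l_i^+-l_i-k\hat x_i^2=X(y-\theta e_i)^2-\gamma^2y^2-(P-1)(y-e_i)^2 .
\]
The terms in $y^2$ and $ye_i$ cancel, and $e_i^2$ has coefficient $(P-1)(\theta-1)=-\gamma^2\theta$.
\end{proof}

\subsection{One condition for finite gain}

The idea is that the larger of the two residuals controls both the state and the cost of the rejected model. The state is at most a fixed multiple of that residual. The cost, being the smaller of the two, lies below zero by at least a fixed multiple of its square.

\begin{lemma}[Invariance]
\label{lem:inv}
Suppose that $P>1$ and
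\begin{equation}
\label{eq:one}
4a^2k\le\gamma^2\theta,\qquad\text{that is,}\qquad 4a^2PX\le\gamma^2(P-1)^2 .
\end{equation}
Then, under \eqref{eq:ce} and for any measurements, $l_i+k\hat x_i^2\le0$ for $i=\pm1$ at all times.
\end{lemma}

\begin{proof}
The claim holds at time $0$. Assume it at time $t$, and let $E:=\max\{|e_1|,|e_{-1}|\}$. By \eqref{eq:res}, $l_i^+\le-\gamma^2\theta e_i^2$ for both $i$, so
\[
\max_i l_i^+\le0,\qquad \min_i l_i^+\le-\gamma^2\theta E^2 .
\]
One of the current observer states is zero, by the initialization or by the previous input. If $\hat x_j=0$, then $y=e_j$. The input cancels when the two observer equations in \eqref{eq:res} are added, and the triangle inequality gives
\[
|\hat x_1^++\hat x_{-1}^+|=|a|\,\bigl|(2-\theta)e_j-\theta e_{-j}\bigr|\le2|a|E .
\]
Let $n$ be the model that \eqref{eq:ce} selects at time $t$. Then $\hat x_n^+=0$ and $l_n^+\le0$, which is the claim for $n$. The other model has the smaller cost, and $|\hat x_{-n}^+|\le2|a|E$. Therefore
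\[
l_{-n}^++k(\hat x_{-n}^+)^2\le(4a^2k-\gamma^2\theta)E^2\le0 .\qedhere
\]
\end{proof}

\begin{theorem}[Certainty equivalence, upper bound]
\label{thm:main}
Let $a\in\R$ and $\gamma>0$, and suppose that $P$ in \eqref{eq:P} satisfies $P>1$. Assume the curvature and strong negativity conditions
\begin{gather}
P>2\gamma-1,\label{eq:curv}\\
(P+2\gamma^2-1)\Bigl(P-1-2\sqrt{\gamma^2-P}\Bigr)^2\ge(P-1)\bigl((P+1)^2-4\gamma^2\bigr).\label{eq:neg}
\end{gather}
Then the system \eqref{eq:sys} with $c=1$, $b=\pm1$ and the controller \eqref{eq:ce} has gain at most $\gamma$. Moreover, for $P>1$ the pair \eqref{eq:curv}, \eqref{eq:neg} is equivalent to \eqref{eq:one}.
\end{theorem}

\begin{remark}
Condition \eqref{eq:neg} is printed with an unmatched parenthesis in \citet{KR22}. The form above is the one produced by the comparison of interval endpoints that ends their proof.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
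Put $p=P-1>0$ and $s=\sqrt{\gamma^2-P}$, so that $(P+1)^2-4\gamma^2=(p-2s)(p+2s)$. Thus \eqref{eq:curv} says that $p>2s$. When this holds, dividing \eqref{eq:neg} by $p-2s$ turns it into
\[
(p+2\gamma^2)(p-2s)\ge p(p+2s),\qquad\text{that is,}\qquad \gamma^2p\ge2sX .
\]
The last inequality itself implies $p>2s$, because $X>\gamma^2$. It is therefore equivalent to the pair \eqref{eq:curv}, \eqref{eq:neg}. Both of its sides are nonnegative. Squaring and using $s^2X=a^2\gamma^2P$ from \eqref{eq:ric2} shows that it is also equivalent to \eqref{eq:one}.

Lemmas~\ref{lem:past} and~\ref{lem:inv} now give $J(T)\le l_b(T+1)\le0$ for either value of $b$.
\end{proof}

\citet[Remark~11 and Figure~4]{KR22} observed numerically that the gain certified by their theorem lies between $(|a|+\sqrt{a^2+1})\sqrt{a^2+1}$ and $2.1a^2+2$. Condition \eqref{eq:one} lets us prove this, with $2$ in place of $2.1$. The lower estimate concerns the hypotheses of the theorem; we do not claim that it bounds the achievable gain.

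\begin{corollary}[Explicit gain]
\label{cor:explicit}
The hypotheses of Theorem~\ref{thm:main} hold whenever $\gamma\ge2a^2+2$. They hold only if $\gamma\ge(|a|+\sqrt{a^2+1})\sqrt{a^2+1}$.
\end{corollary}

\begin{proof}
If $\gamma^2>1+a^2$, then the left side of \eqref{eq:ric2} exceeds the right side at $P=1$, so the larger root exceeds $1$. Hence $P>1$ in both parts. Put $r=X/\gamma^2>1$. By \eqref{eq:ric}, $\gamma^2/P=1+a^2/r$, and so $X/P=a^2+r$. Dividing the second form of \eqref{eq:one} by $P^2$ and taking square roots turns it into
\begin{equation}
\label{eq:r}
2|a|\sqrt{a^2+r}\le\gamma-\frac{1+a^2/r}{\gamma}.
\end{equation}

Let $\gamma\ge2a^2+2$. The right side of \eqref{eq:r} is then at least $2a^2+\frac32$. From $r-1<P/\gamma^2=r/(a^2+r)$ we get $r<2$ and $a^2(r-1)<r(2-r)\le1$. Thus $a^2(r-1)\le\min\{a^2,1\}\le(a^2+1)/2$, and \eqref{eq:r} follows from
\[
4a^2(a^2+r)\le4a^4+6a^2+2<\bigl(2a^2+\tfrac32\bigr)^2 .
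\]

For the second claim, assume \eqref{eq:r} and put $q=\sqrt{a^2+1}$. Since $\gamma\ge2|a|\sqrt{a^2+r}$,
\[
2\gamma|a|\bigl(\sqrt{a^2+r}-q\bigr)\ge\frac{\gamma|a|(r-1)}{\sqrt{a^2+r}}\ge2a^2(r-1)\ge a^2-\frac{a^2}{r}.
\]
Multiplying \eqref{eq:r} by $\gamma$ therefore yields $\gamma^2\ge2\gamma|a|q+q^2$, that is, $(\gamma-|a|q)^2\ge q^4$. As $\gamma\ge|a|q$, we conclude that $\gamma\ge(|a|+q)q$.
\end{proof}

\section{Conclusions}

The gain bound for the certainty-equivalence controller rests on two facts. The input cancels from the sum of the two observer states, and the rejected model always has the smaller cost. In terms of residuals, a triangle inequality connects these facts and gives exactly the conditions of \citet{KR22}. The argument uses the scalar state and the symmetry between $b=1$ and $b=-1$. It does not determine the exact gain of this controller or the best gain over all causal policies.

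\end{document}
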